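# Sample-Optimal Recovery of Decentralized Gated Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

In a decentralized gated network, each of $K$ devices uses its own $d$ features to decide whether to transmit to a fusion center. For Gaussian features, Zhu et al. (2019) showed that gradient descent recovers such a network if it starts within distance $O(K^{-1/2})$ of the truth and draws $K^2d^2\,\mathrm{polylog}(d)$ new samples at every step. We show that a single sample of size $O(Kd)$ suffices and that no warm start is needed. A clipped and projected gradient method converges at a linear rate independent of $K$ and $d$. The guarantee covers nonnegative monotone gates, including sigmoid and ReLU, away from one explicit degenerate configuration. For the sigmoid it also covers unknown biases and norms. Recovery stays exact when a constant fraction of the labels is corrupted. Lower bounds show that the sample size and the leading error term under noise are optimal up to constants.

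## 1 INTRODUCTION

A battery-powered sensor spends much of its energy on its radio, so it should stay silent when its reading adds little to the task. Zhu et al. (2019) proposed to learn this decision from data. Each device multiplies a linear summary of its features by a gate, and a fusion center adds the messages it receives.

Training this network is a non-convex problem, and only the sum of the messages is supervised. From the viewpoint of one device, the other $K-1$ act as noise with variance of order $K$. The network has about $2Kd$ parameters, and it is natural to ask whether that many examples are enough to separate the devices efficiently.

The main theorem of Zhu et al. bounds the Hessian of the empirical squared loss at a fixed point near the truth, and yields a local convergence guarantee. We first reduce the sample size in the Hessian bound to $O(d(K+\log^3 d))$. We also show that the region of convexity can have radius only of order $K^{-1/2}$, so a larger basin of attraction requires a different argument. Our main result, Theorem 4.2, supplies one and gives global recovery.

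| | Zhu et al. (2019) | This paper |
|---|---|---|
| Samples for the Hessian bound | $K^2d^2\,\mathrm{polylog}(d)$ | $d(K+\log^3d)$ |
| Samples for recovery | $K^2d^2\,\mathrm{polylog}(d)$ per step | $Kd$ in total, optimal |
| Initialization | total error $O(K^{-1/2})$ | none for nonnegative monotone gates; otherwise constant error per device |
| Gate | bounded second derivative | kinks allowed, including ReLU |
| Biases | fixed at 1 | also learned, for the sigmoid |
| Labels | exact | noisy and partly adversarial |

The proof rests on a decoupling property. Once the residuals are centered and clipped, each device can estimate the covariance between its own error and every function in a fixed family. The Euclidean norm of the $K$ estimation errors is a small fraction of the current parameter error, uniformly over all bounded parameters. A few devices may receive useless estimates in a given step, but later steps correct them. This avoids even a factor $\log K$ in the sample size.

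## 2 RELATED WORK

The closest work is Zhu et al. (2019, Theorems 4.1 and 4.2), and we know of no later improvement for their model. Their analysis builds on Zhong et al. (2017), who recover one-hidden-layer networks by tensor initialization and gradient descent with resampling. Zhang et al. (2019) treat ReLU units, and Fu et al. (2018) prove uniform local strong convexity for the cross-entropy loss. These results concern ungated units and use $d\cdot\mathrm{poly}(K,\log d)$ samples. Brutzkus and Globerson (2017) study disjoint blocks that share one filter.

Sample sizes linear in the dimension are known for many models with a bounded number of indices (Damian et al., 2025; Kovačević et al., 2026). Das et al. (2026) find a dimension-free basin for robust single-index recovery, and they also allow corrupted inputs. Our model has $2K$ indices, with no restriction on $K$ relative to $d$. Oko et al. (2024) learn sums of a growing number of ridge functions up to a small prediction error. In mixtures of experts (Makkuva et al., 2020; Candocia et al., 2026), a random expert produces each label. Blind demixing (Jung et al., 2017; Ling and Strohmer, 2017) is a bilinear analogue of our problem with a different measurement design, for which Jung et al. match the parameter count up to logarithmic factors.

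Several of our ingredients are borrowed. Clipping goes back to Huber (1964). Truncated gradients give optimal sample size in phase retrieval (Chen and Candès, 2017), and medians make them robust (Zhang et al., 2016). Our spectral step uses principal Hessian directions (Li, 1992). Updating each component from a common residual is the idea of backfitting (Buja et al., 1989). Splitting a Rademacher process over additive components is standard (Koltchinskii and Yuan, 2010). Our contribution is the decoupling bound for gated networks, its use in a globally contracting iteration, and the classification in Lemma 3.1.

## 3 PROBLEM FORMULATION

Let $K\ge1$ and $d\ge2$. The input $x=(x_1,\dots,x_K)$ has independent blocks $x_k\sim N(0,I_d)$. A device with parameter $\theta=(v,a,w,b)$ and a network with parameter $\Theta=(\theta_1,\dots,\theta_K)$ compute
$$f_\theta(x_k)=(v^Tx_k+a)\,\phi(w^Tx_k+b),\qquad f_\Theta(x)=\sum_{k=1}^Kf_{\theta_k}(x_k).$$
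We use the Euclidean norm for parameters and the operator norm for matrices.

**Empirical Risk:** We observe $n$ independent inputs with labels
$$y^{(i)}=f_{\Theta^*}(x^{(i)})+\sigma\zeta_i .$$
The $\zeta_i$ are i.i.d., independent of the inputs, and satisfy $\mathbb E\zeta_i^2\le1$. The bound $\sigma\ge0$ is known. An adversary who sees everything may then replace up to $\alpha n$ labels. Zhu et al. consider $\sigma=\alpha=0$. We write $P_n$ for the sample average and $\widehat H(\Theta)$ for the Hessian of $P_n(y-f_\Theta)^2$.

### 3.1 Model Parameterization

A *gate* is a nonconstant function
$$\phi(z)=\phi_0(z)+\sum_{j=1}^J\gamma_j(z-t_j)_+,$$
where $\phi_0$ has bounded first and second derivatives. It is *smooth* if $J=0$. At a kink, $\phi'$ denotes the right derivative. Biases are either *frozen* at $a=b=1$ or *free*. Gradients, balls and projections refer to the trained coordinates.

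The *shape* of $\theta$ is $(\|v\|,\|w\|,v^Tw,a,b)$. A *teacher class* $\mathcal T$ consists of all $\theta$ whose shape lies in a fixed compact set on which $\|w\|>0$. We assume $\theta_k^*\in\mathcal T$ for all $k$, and put $B=1+\max_{\mathcal T}\|\theta\|$. The class of Zhu et al. is
$$\mathcal T_0=\{\|v\|=\|w\|=1,\ a=b=1\}.$$
Positive constants $c,C$ may change from line to line. They depend on the gate and the set of shapes, and never on $K,d,n,\sigma$ or $\alpha$.

### 3.2 Identifiability of the Model

Let $M(\theta)=\mathrm{Cov}(f_\theta(x),xx^T)$ for $x\sim N(0,I_d)$. Consider the following conditions, required for all $\theta,\theta^*\in\mathcal T$ in every dimension $d\ge 2$.

- **(R1)** The matrix $\mathrm{Cov}(\nabla_\theta f_\theta)$ is nonsingular.
- **(R2)** If $f_\theta-f_{\theta^*}$ is constant, then $\theta=\theta^*$.
- **(R3)** The range of $M(\theta)$ is $\mathrm{span}(v,w)$.

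We call $\mathcal T$ *regular* if (R1) holds, and *recoverable* if all three hold. A gate is a *hinge at* $t$ if it vanishes at $t$ and is affine on each side of $t$.

**Lemma 3.1.**

*(a) For any gate and frozen biases, (R1) fails at $\theta\in\mathcal T_0$ if and only if $v=\rho w$ for some $\rho\in\{-1,1\}$ and $\phi$ is a hinge at $1-\rho$.*

*(b) For a nonnegative monotone gate and frozen biases, every regular class contained in $\mathcal T_0$ is recoverable.*

*(c) For the sigmoid and free biases, a class is recoverable if each of its members has $v,w$ linearly independent or satisfies $|a|<2\|v\|$.*

Thus all of $\mathcal T_0$ is regular for every smooth non-affine gate, and recoverable for the sigmoid and softplus. For ReLU, the class $\{\theta\in\mathcal T_0:\|v-w\|\ge\gamma\}$ is recoverable for each fixed $\gamma\in(0,2]$.

## 4 ANALYSIS

We begin with the Hessian. All proofs are in the appendices.

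**Theorem 4.1.** *Let the gate be smooth and not affine, let the biases be frozen, and let $\Theta^*\in\mathcal T_0^K$ and $\sigma=\alpha=0$. Suppose $n\ge Cd(K+\log^3d)$. For each fixed $\Theta$ with $\|\Theta-\Theta^*\|\le c/\sqrt K$, with probability at least $1-n^{-100}$,*
$$cI\preceq\widehat H(\Theta)\preceq CK\,I .$$

**Remark:** Since $\widehat H(\Theta^*)$ has rank at most $n$, the lower bound requires $n\ge2Kd$. The sample size is therefore optimal when $K\ge\log^3d$. Zhu et al. state their upper bound with a global constant, but Proposition 4.3(c) shows that it must grow linearly in $K$, already for the sigmoid. Some exclusion of affine gates is also needed: $\phi(z)=z$ with $v_k^*=w_k^*$ gives a singular Hessian.

To go beyond the region of convexity, we modify gradient descent.

**Algorithm:** Fix constants $\tau,\kappa,\eta,r>0$, and let $\mathrm{clip}_L$ denote projection onto $[-L,L]$. At step $t=0,1,\dots$, do the following on the same $n$ samples.

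1. Compute $\mathrm{res}_i=y^{(i)}-f_{\Theta^t}(x^{(i)})$ and a median $\mathrm{med}$ of these numbers. Put
$$s_i=\mathrm{clip}_{\tau_t}(\mathrm{res}_i-\mathrm{med}),\qquad \tau_t=\tau\max\{2B\sqrt K(1-\kappa)^t,\sigma\}.$$
For a function $g$ on $\mathbb R^d$, define
$$\Lambda_k(g)=\frac1n\sum_{i=1}^n(s_i-P_ns)\,g(x_k^{(i)}).$$
2. Choose a center $\hat\theta_k$ for each device, as described below.
3. Let $\theta_k^{t+1}$ be the projection of $\theta_k^t+\eta\Lambda_k(\nabla f_{\theta_k^t})$ onto the ball of radius $r$ about $\hat\theta_k$.

When nothing is clipped, step 3 is a projected gradient step for the squared loss with a fitted output offset.

**Centers:** *Fixed centers* are $\hat\theta_k=\theta_k^0$. For *spectral centers*, put
$$\Gamma_k(g)=\mathrm{Cov}(f_{\theta_k^t},g)+\Lambda_k(g).$$
Let $U$ be the plane spanned by eigenvectors for the two eigenvalues of $\Gamma_k(xx^T)$ that are largest in absolute value. Take a net of small constant mesh $r'$ in $\mathcal T_U=\{\theta\in\mathcal T:v,w\in U\}$. Let $\hat\theta_k$ minimize $\mathrm{Var}(f_\theta)-2\Gamma_k(f_\theta)$ over this net, which has constant size.

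**Theorem 4.2 (main result).** *Let $\mathcal T$ be regular. The constants of the algorithm can be chosen, depending only on the gate and the set of shapes, so that the following holds. Suppose $n\ge CKd$, $\alpha\le c$, and either*

*(a) the centers are fixed and $\max_k\|\theta_k^0-\theta_k^*\|\le r$; or*

*(b) $\mathcal T$ is recoverable, the centers are spectral, and $\Theta^0$ is any point with $\max_k\|\theta_k^0\|\le B$.*

*Then with probability at least $1-n^{-100}$, for all $t\ge0$,*
$$\|\Theta^t-\Theta^*\|\le 2B\sqrt K\,(1-\kappa)^t+C\sigma\left(\sqrt{\frac{Kd+\log n}{n}}+\alpha\log\frac1\alpha\right).$$
*The event depends only on the inputs and the noise. It covers all teachers, initial points and choices of the adversary simultaneously.*

Here $0\log(1/0)=0$. When $\sigma=0$, error $\varepsilon$ is reached in $O(\log(K/\varepsilon))$ steps, even with corrupted labels. A step costs $O(nKd)$ operations in case (a) and $O(nKd^2)$ in case (b). The latter also uses $O(K)$ Gaussian integrals in at most four dimensions. The initial region in (a) contains a Euclidean ball of constant radius and reaches distance $r\sqrt K$.

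**Proposition 4.3.** *Let $d\ge3$, let the biases be frozen, and let $\alpha=0$. In (a) and (b), consider teachers in $\mathcal T_0^K$ with $v_k\perp w_k$.*

*(a) If $n\le K(d-1)/2$, then for every set of inputs there are two teachers at distance at least $\sqrt{2K}$ with identical noiseless labels.*

*(b) With standard Gaussian $\zeta_i$, every estimator has worst-case mean squared error at least $cK\min\{1,\sigma^2d/n\}$.*

*(c) Let the gate be smooth and monotone, let $\Theta^*\in\mathcal T_0^K$ and $\sigma=0$, and put $H=\mathbb E\widehat H$. Then $\|H(\Theta^*)\|\ge cK$. For $K\ge C$, there is a $\Theta$ within distance $C/\sqrt K$ of $\Theta^*$ at which $H(\Theta)$ has a negative eigenvalue.*

Parts (a) and (b) show that the sample size $Kd$ and the error $\sigma\sqrt{Kd/n}$ in Theorem 4.2 cannot be improved. Part (c) shows that the radius and the upper bound in Theorem 4.1 have the right order.

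## 5 CONCLUSION

Decentralized gated networks with Gaussian features can be recovered in polynomial time, without a warm start, from a number of samples proportional to the number of parameters. The recovery guarantee concerns the modified iteration of Section 4, and we do not claim it for unmodified gradient descent. Some constants come from compactness and are not explicit. As in the analysis of Zhu et al., the penalty on transmissions is not included. Treating that penalty and correlated devices remains open.

## A DECOUPLING THE DEVICES

Write $\bar g=g-\mathbb Eg$, and let $\xi_i,\xi_{ik}$ be independent random signs. We call $X$ *sub-exponential* if $\mathbb Ee^{|X|/C}\le2$. In that case $\mathbb Ee^{\lambda\bar X}\le e^{C\lambda^2}$ for $|\lambda|\le c$. Put
$$\nu=\sqrt{(Kd+\log n)/n},\qquad \mu=\nu+\alpha\log(1/\alpha).$$
Taking $C$ large in $n\ge CKd$ makes $n$ as large, and $\nu$ as small, as any prescribed constant.

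We use symmetrization and contraction (Ledoux and Talagrand, 1991, Lemma 6.3 and Theorem 4.12). For convex increasing $\Phi$, i.i.d. $X_i$, bounded $V\subset\mathbb R^n$, and 1-Lipschitz $\chi_i$ with $\chi_i(0)=0$, these state that
$$\mathbb E\Phi\Big(\sup_g\Big|\sum_i\bar g(X_i)\Big|\Big)\le\mathbb E\Phi\Big(2\sup_g\Big|\sum_i\xi_ig(X_i)\Big|\Big),$$
$$\mathbb E\Phi\Big(\sup_{u\in V}\Big|\sum_i\xi_i\chi_i(u_i)\Big|\Big)\le\mathbb E\Phi\Big(2\sup_{u\in V}\Big|\sum_i\xi_iu_i\Big|\Big).$$

**Test functions.** For $x\in\mathbb R^d$ let $\tilde x=(x,1)$. Put $h_0(z)=\int_0^1\phi_0'(sz)\,ds$, which is bounded and Lipschitz. Consider the functions
$$(p^T\tilde x)(q^T\tilde x)\,h(\omega^T\tilde x),\qquad \|p\|,\|q\|\le1,\quad\|\omega\|\le B,\tag{A.1}$$
where $h$ is one of $1$, $h_0$, $\phi_0'$ and $\mathbf 1\{\cdot\ge t_j\}$. Let $\mathcal D$ consist of their averages under probability measures on $(p,q,\omega,h)$. It is convex and symmetric, and its members are uniformly sub-exponential.

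We have $\phi(z)=\phi_0(0)+zh_0(z)+\sum_j\gamma_j(z-t_j)\mathbf 1\{z\ge t_j\}$. With $\omega=(w,b)$ and $u=(p,q)$,
$$u^T\nabla f_\theta=(p^T\tilde x)\phi(\omega^T\tilde x)+(v^Tx+a)(q^T\tilde x)\phi'(\omega^T\tilde x).$$
Hence, for $\|\theta\|,\|\theta'\|\le B$,
$$u^T\nabla f_\theta\in C\|u\|\,\mathcal D,\qquad f_\theta-f_{\theta'}\in C\|\theta-\theta'\|\,\mathcal D.\tag{A.2}$$
The second inclusion follows by integrating the first along a segment.

For the whole network, define
$$\mathcal G=\Big\{\sum_{k=1}^Ku_k\bar g_k(x_k):\ g_k\in\mathcal D,\ \sum_ku_k^2\le1\Big\}.$$
This class is convex and symmetric. Multiplying moment generating functions over $k$ shows that its members are uniformly sub-exponential.

**Lemma A.1.** *Let $x_1,\dots,x_n$ be i.i.d. $N(0,I_d)$ and $Z=\sup_{g\in\mathcal D}|\sum_i\xi_ig(x_i)|$. For all $s\ge0$,*
$$\mathbb P\big(Z>C(\sqrt{n(d+s)}+d+s)\big)\le e^{-s}.$$

*Proof.* It suffices to take the supremum over (A.1). Fix $p,q,h$, put $A_i=(p^T\tilde x_i)(q^T\tilde x_i)$, and let
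$$W=\sup_{\|\omega\|\le B}\Big|\sum_i\xi_iA_ih(\omega^T\tilde x_i)\Big|.$$

Suppose $h$ is Lipschitz. Condition on the inputs and apply contraction to the maps $u\mapsto A_i(h(u/A_i)-h(0))$ at $u=A_i\omega^T\tilde x_i$, omitting indices with $A_i=0$. This gives
$$\mathbb EW\le C\,\mathbb E\Big|\sum_i\xi_iA_i\Big|+C\,\mathbb E\Big\|\sum_i\xi_iA_i\tilde x_i\Big\|\le C\sqrt{nd}.$$

Suppose $h$ is an indicator. Halfspaces have VC dimension $d+1$, so their $L^2(Q)$ covering numbers are at most $(2/\varepsilon)^{Cd}$ for every probability measure $Q$ (Vershynin, 2018, Theorem 8.3.18). Take $Q$ with masses proportional to $A_i^2$ at the points $x_i$. Dudley's entropy integral gives $\mathbb E_\xi W\le C\sqrt d\,(\sum_iA_i^2)^{1/2}$. Again $\mathbb EW\le C\sqrt{nd}$.

Now reveal the pairs $(\xi_i,x_i)$ one at a time. The $i$th Doob martingale difference of $W$ is bounded in absolute value by $\|h\|_\infty(|A_i|+\mathbb E|A_i|)$. This bound is sub-exponential and independent of the past. Thus $\mathbb Ee^{\lambda(W-\mathbb EW)}\le e^{Cn\lambda^2}$ for $|\lambda|\le c$, and
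$$\mathbb P\big(W>C(\sqrt{nd}+\sqrt{nu}+u)\big)\le e^{-u}.$$
By bilinearity, $Z$ is at most twice the maximum of $W$ over $h$ and over $p,q$ in a $1/4$-net of the unit sphere. Such a net has at most $9^{d+1}$ points. Take a union bound with $u=s+Cd$. ∎

**Lemma A.2.** *Let $\chi(\zeta,z)$ be 1-Lipschitz in $z$, with $\chi(\zeta,0)=0$. If $n\ge CKd$, then with probability at least $1-n^{-300}$,*
$$\sup_{G\in\mathcal G}|(P_n-\mathbb E)\chi(\zeta,G)|\le C\nu .$$
*The constants do not depend on $\chi$.*

*Proof.* Let $S$ be $n$ times the supremum. For $\lambda>0$, symmetrization and contraction give
$$\mathbb Ee^{\lambda S}\le\mathbb E\exp\Big(4\lambda\sup_{u,(g_k)}\Big|\sum_ku_k\sum_i\xi_i\bar g_k(x_k^{(i)})\Big|\Big).$$
By Jensen's inequality, replacing $\bar g_k(x_k^{(i)})$ with $g_k(x_k^{(i)})-g_k(\check x_k^{(i)})$, for an independent copy $\check x$ of the inputs, can only increase the right side. The two copies can be swapped independently for each $(i,k)$. We may therefore replace $\xi_i$ with $\xi_{ik}$. Cauchy–Schwarz, first over $k$ and then over the two copies, yields
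$$\mathbb Ee^{\lambda S}\le\mathbb E\exp\Big(8\lambda\Big(\sum_kZ_k^2\Big)^{1/2}\Big),$$
where the $Z_k$ are independent copies of $Z$.

By Lemma A.1 we can couple the $Z_k$ with independent standard exponential variables $T_k$ so that $Z_k\le C(\sqrt{n(d+T_k)}+d+T_k)$. With $V=\sum_k(d+T_k)$ and $\lambda\le c$,
$$8\lambda\Big(\sum_kZ_k^2\Big)^{1/2}\le C\lambda(\sqrt{nV}+V)\le C\lambda^2n+V/2 .$$
Also $\mathbb Ee^{V/2}=(2e^{d/2})^K\le e^{Kd}$. Taking $\lambda=\nu$ gives $\mathbb Ee^{\nu S}\le e^{Cn\nu^2}$. Markov's inequality completes the proof, since $n\nu^2\ge\log n$. ∎

For the functionals $\Lambda_k$ formed from the residuals at $\Theta$, define
$$\mathcal E_k=\sup_{g\in\mathcal D}\big|\Lambda_k(g)-\mathrm{Cov}(f_{\theta_k^*}-f_{\theta_k},g)\big| .$$

**Proposition A.3 (decoupling).** *For each $\varepsilon\in(0,1)$ there are constants $\tau$ and $C_\varepsilon$, depending also on $\varepsilon$, with the following property. Let $n\ge CKd$ and $\alpha\le1/8$. With probability at least $1-n^{-100}$, clipping at level $\tau\max\{R,\sigma\}$ gives*
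$$\Big(\sum_k\mathcal E_k^2\Big)^{1/2}\le\varepsilon R+C_\varepsilon\,\mu\max\{R,\sigma\}.$$
*This holds simultaneously for all $\Theta,\Theta^*$ with blocks of norm at most $B$, all positive $R\ge\|\Theta-\Theta^*\|$, and all choices of the adversary.*

*Proof.* Let $L\ge2$, to be chosen at the end. Constants $C$ in this proof do not depend on $L$. Let $\ell$ be the Huber function, with $\ell(0)=0$ and $\ell'=\mathrm{clip}_L$. If $\alpha>0$, choose $T=C\log(1/\alpha)$ so that $\mathbb E(|G|-T)_+\le\alpha$ for all $G\in\mathcal G$.

*Step 1: the event.* Apply Lemma A.2 to $z$, to $|z|$, to $(|z|-T)_+$ if $\alpha>0$, and to
$$\frac{\ell(\varrho z+N)-\ell(N)}{L\varrho},\qquad N=\lambda\zeta+\beta .\tag{A.3}$$
Here $\varrho\in\{1/n,2/n,\dots,1\}$, and $\lambda,\beta$ range over the multiples of $n^{-61}$ in $[-1,1]$. There are at most $n^{125}$ functions in all.

Require also that $\max_i|\zeta_i|\le n^{60}$ and that $|\zeta_i|>4$ for at most $n/8$ indices. By the Chebyshev and Hoeffding inequalities, these requirements fail with probability at most $n^{-119}+e^{-cn}$. The total failure probability is at most $n^{-100}$.

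On this event, for all $G\in\mathcal G$ and all index sets $I$ with $|I|\le\alpha n$,
$$|P_nG|\le C\nu,\qquad P_n|G|\le C,\qquad\frac1n\sum_{i\in I}|G(x^{(i)})|\le C\mu.\tag{A.4}$$
The last bound follows from $|G|\le T+(|G|-T)_+$.

*Step 2: clipping preserves inner products.* Fix a grid point in (A.3), and let $F_0\in\frac12\mathcal G$ and $G\in\mathcal G$. Then $F_0+G/L\in\mathcal G$. We use in turn the convexity of $\ell$, the deviation bound for (A.3), and the fact that $\ell'$ is 1-Lipschitz:
$$\begin{aligned}
P_n[\ell'(\varrho F_0+N)G]&\le\frac L\varrho P_n\big[\ell(\varrho F_0+\varrho G/L+N)-\ell(\varrho F_0+N)\big]\\
&\le\frac L\varrho\,\mathbb E\big[\ell(\varrho F_0+\varrho G/L+N)-\ell(\varrho F_0+N)\big]+CL^2\nu\\
&\le\mathbb E[\ell'(\varrho F_0+N)G]+C\varrho/L+CL^2\nu .
\end{aligned}$$
Since $G$ is centered and independent of $N$, we have $\mathbb E[\ell'(N)G]=0$. Moreover,
$$|\ell'(\varrho F_0+N)-\ell'(N)-\varrho F_0|\le\varrho|F_0|\,\mathbf 1\{|F_0|+|N|>L\}\le\frac\varrho L|F_0|(|F_0|+|N|).$$
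The moments of $F_0$ and $G$ are bounded and $\mathbb E|N|\le2$. Therefore
$$P_n[\ell'(\varrho F_0+N)G]\le\varrho\,\mathbb E[F_0G]+C\varrho/L+CL^2\nu.\tag{A.5}$$

*Step 3: normalizing the residuals.* Write $f_{\Theta^*}-f_\Theta=m+F$, with $m$ constant and $\mathbb EF=0$. By (A.2), $F\in CR\,\mathcal G$. By (A.4), $|F(x^{(i)})|\le CR$ for all but $n/8$ indices. Discard also the corrupted indices and those with $|\zeta_i|>4$. At least $5n/8$ residuals then lie within $C\max\{R,\sigma\}$ of $m$, and so does the median.

Put $S=A\max\{R,\sigma\}$ for a large constant $A$ independent of $L$, and set $\tau=AL$. Let $\varrho$ be $R/\max\{R,\sigma\}$ rounded up to a multiple of $1/n$. Then
$$AR\le\varrho S\le AR+S/n,\qquad F_0:=F/(\varrho S)\in\tfrac12\mathcal G .$$
The numbers $\sigma/S$ and $(m-\mathrm{med})/S$ lie in $[-1,1]$. Round them to grid values $\lambda$ and $\beta$. Since $s_i/S=\ell'((\mathrm{res}_i-\mathrm{med})/S)$, the quantity
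$$\big|s_i/S-\ell'(\varrho F_0(x^{(i)})+\lambda\zeta_i+\beta)\big|$$
is at most $2/n$ for uncorrupted indices and at most $2L$ for corrupted ones. Also $|P_ns|\le LS$. Combining (A.4) and (A.5), and using $1/n\le\nu$, we obtain
$$P_n[(s-P_ns)G]-\mathbb E[FG]\le CR/L+CL^2\mu\max\{R,\sigma\}.$$

*Step 4: separating the devices.* For $G=\sum_ku_k\bar g_k$, independence of the blocks shows that the left side equals
$$\sum_ku_k\big[\Lambda_k(g_k)-\mathrm{Cov}(f_{\theta_k^*}-f_{\theta_k},g_k)\big].$$
Its supremum over $\mathcal G$ is $(\sum_k\mathcal E_k^2)^{1/2}$. Choose $L=\max\{2,C/\varepsilon\}$. ∎

## B PROOF OF THEOREM 4.2

A Gaussian expectation involving at most $j$ linear forms depends only on their Gram matrix, so it can be evaluated in $\mathbb R^j$. This makes the compactness arguments below uniform in $d$.

**Lemma B.1.** *If $\mathcal T$ is regular, there are positive constants $r\le1/4$, $\kappa\le1/6$ and $\eta$ such that, whenever $\theta^*\in\mathcal T$ and $\|\theta-\theta^*\|\le4r$, we have $\mathrm{Cov}(\nabla f_\theta)\succeq cI$ and*
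$$\|\theta+\eta\,\mathrm{Cov}(f_{\theta^*}-f_\theta,\nabla f_\theta)-\theta^*\|\le(1-3\kappa)\|\theta-\theta^*\| .$$

*Proof.* Let $\Sigma(\theta,\theta')=\mathrm{Cov}(\nabla f_\theta,\nabla f_{\theta'})$. Three parameters and two test directions involve at most ten vectors of $\mathbb R^d$, so it suffices to establish the following matrix bounds in dimension ten.

At a parameter with $w\ne0$, the map $\theta\mapsto\nabla f_\theta(x)$ is continuous for all $x$ outside finitely many hyperplanes. It is locally dominated by $C(1+\|x\|^2)$, and hence continuous into $L^2$. By (R1) and compactness,
$$\lambda_-I\preceq\Sigma(\theta^*,\theta^*)\preceq\lambda_+I$$
on $\mathcal T$, for positive constants $\lambda_\pm$. By uniform continuity, for small $r$,
$$\|\Sigma(\theta,\theta')-\Sigma(\theta^*,\theta^*)\|\le\lambda_-/2$$
whenever $\theta$ and $\theta'$ are within $4r$ of $\theta^*$. This proves the first claim.

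With $\delta=\theta-\theta^*$, the vector in the second claim is
$$\Big(I-\eta\int_0^1\Sigma(\theta,\theta^*+s\delta)\,ds\Big)\delta.$$
Take $\eta=1/\lambda_+$ and $\kappa=\lambda_-/(6\lambda_+)$. ∎

**Lemma B.2.** *If $\mathcal T$ is recoverable, there are positive constants $\mathcal E_*$ and $r'$ such that $\mathcal E_k\le\mathcal E_*$ implies $\|\hat\theta_k-\theta_k^*\|\le r$ for the spectral center.*

*Proof.* Drop the index $k$. For $g\in\mathcal D$ we have $|\Gamma(g)-\mathrm{Cov}(f_{\theta^*},g)|\le\mathcal E$. Since $(p^Tx)^2\in\mathcal D$ for unit $p$,
$$\|\Gamma(xx^T)-M(\theta^*)\|\le\mathcal E.$$
The matrix $M(\theta^*)$ has rank at most two. Hence all but the two largest singular values of $\Gamma(xx^T)$ are at most $\mathcal E$. If $Q$ is the projection onto $U^\perp$, it follows that $\|QM(\theta^*)\|\le2\mathcal E$.

We claim that $\mathrm{dist}(\theta^*,\mathcal T_U)\to0$ uniformly as $\mathcal E\to0$. By rotation, it suffices to consider a fixed plane $U$ in $\mathbb R^4$. There $\mathcal T$ is compact and $M$ is continuous. By (R3), $QM(\theta^*)=0$ forces $\theta^*\in\mathcal T_U$, which proves the claim.

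The net thus contains a point $\theta'$ whose distance from $\theta^*$ tends uniformly to zero with $\mathcal E$ and $r'$. Comparing the scores of $\hat\theta$ and $\theta'$, and using (A.2), gives
$$\mathrm{Var}(f_{\hat\theta}-f_{\theta^*})\le\mathrm{Var}(f_{\theta'}-f_{\theta^*})+C\mathcal E\le C\|\theta'-\theta^*\|^2+C\mathcal E .$$
By (R2) and compactness in dimension four, $\mathrm{Var}(f_\theta-f_{\theta^*})$ is bounded below by a positive constant over all pairs in $\mathcal T$ at distance at least $r$. Choose $\mathcal E_*$ and $r'$ to make the right side smaller than this constant. ∎

*Proof of Theorem 4.2.* The projections keep every block in the ball of radius $B$ about the origin. Write $\delta_k^t=\theta_k^t-\theta_k^*$. We claim that
$$\|\delta_k^{t+1}\|\le(1-3\kappa)\|\delta_k^t\|+C_1\mathcal E_k,\tag{B.1}$$
where $\mathcal E_k$ is evaluated at step $t$ and $C_1\ge1$ does not depend on $\tau$. There are three cases.

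1. Suppose $\|\hat\theta_k-\theta_k^*\|\le r$ and $\|\delta_k^t\|\le4r$. The projection is onto a convex set containing $\theta_k^*$, so it does not increase the distance to $\theta_k^*$. By (A.2), $\Lambda_k(\nabla f_{\theta_k^t})$ is within $C\mathcal E_k$ of the covariance in Lemma B.1. That lemma gives (B.1).
2. Suppose $\|\hat\theta_k-\theta_k^*\|\le r$ and $\|\delta_k^t\|>4r$. Then $\|\delta_k^{t+1}\|\le2r\le\|\delta_k^t\|/2$, which suffices because $\kappa\le1/6$.
3. Suppose $\|\hat\theta_k-\theta_k^*\|>r$. This can happen only with spectral centers, and Lemma B.2 gives $\mathcal E_k>\mathcal E_*$. Thus $\|\delta_k^{t+1}\|\le2B\le(2B/\mathcal E_*)\mathcal E_k$.

Apply Proposition A.3 with $\varepsilon=\kappa/C_1$, which fixes $\tau$. Put $C_2=C_1C_\varepsilon/\kappa$, and choose the constants in $n\ge CKd$ and $\alpha\le c$ so that $C_2\mu\le1$. Define
$$R_t=\max\{2B\sqrt K(1-\kappa)^t,\ C_2\mu\sigma\}.$$
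Then $\tau_t=\tau\max\{R_t,\sigma\}$ and $C_2\mu\max\{R_t,\sigma\}\le R_t$.

We have $\|\Theta^0-\Theta^*\|\le R_0$. If $\|\Theta^t-\Theta^*\|\le R_t$, take the Euclidean norm of (B.1) over $k$ and apply Proposition A.3:
$$\|\Theta^{t+1}-\Theta^*\|\le(1-3\kappa)R_t+\kappa R_t+\kappa C_2\mu\max\{R_t,\sigma\}\le(1-\kappa)R_t\le R_{t+1}.$$
The theorem follows by induction, on the single event of Proposition A.3. ∎

## C PROOF OF LEMMA 3.1

**Part (a).** Put $\psi(z)=\phi(z+1)$. Condition (R1) fails exactly when, for some $(p,q)\ne0$,
$$(p^Tx)\psi(w^Tx)+(v^Tx+1)(q^Tx)\psi'(w^Tx)$$
is almost everywhere constant. The expression tends to zero as $x\to0$, so the constant is zero. If $q=0$ then $p=0$, so we may assume $q\ne0$.

Decompose orthogonally $x=zw+x_\perp$, $v=\rho w+v_\perp$, $p=p_0w+p_\perp$ and $q=q_0w+q_\perp$. The terms of degrees two, one and zero in $x_\perp$ give, for almost every $z$,
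$$\psi'(z)(v_\perp^Tx_\perp)(q_\perp^Tx_\perp)\equiv0,\tag{C.1}$$
$$\psi(z)p_\perp+\psi'(z)\big[(\rho z+1)q_\perp+q_0zv_\perp\big]=0,\tag{C.2}$$
$$p_0\psi(z)+q_0(\rho z+1)\psi'(z)=0.\tag{C.3}$$

Suppose $v_\perp\ne0$. Since $\psi'$ is nonzero on a set of positive measure, (C.1) gives $q_\perp=0$, and so $q_0\ne0$. By (C.2) and (C.3), both $z\psi'$ and $(\rho z+1)\psi'$ are constant multiples of $\psi$. Hence so is $\psi'$. This is impossible for a nonconstant Lipschitz function.

Thus $v_\perp=0$ and $\rho=\pm1$. Either (C.2) or (C.3) gives $(z+\rho)\psi'=\lambda\psi$ for some $\lambda$. Then $\psi(z)=c_\pm|z+\rho|^\lambda$ on the two sides of $-\rho$. As $\psi$ is Lipschitz and nonconstant, $\lambda=1$, so $\phi$ is a hinge at $1-\rho$.

Conversely, such a hinge satisfies $(\rho z+1)\psi'=\rho\psi$. When $v=\rho w$, every pair $(p,q)=(-\rho q,q)$ makes the expression vanish.

**Condition (R3) for monotone gates.** Let $w\ne0$, $e=w/\|w\|$, $v=\rho e+v_\perp$ and $\psi(z)=\phi(\|w\|z+b)$. For $z\sim N(0,1)$, Gaussian integration by parts gives
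$$M(\theta)=\mathbb E\big[(\rho z^2+az+\rho)\psi'(z)\big]\,ee^T+\mathbb E[\psi'(z)]\,(ev_\perp^T+v_\perp e^T).$$
The derivative $\psi'$ has one sign, and $\mathbb E\psi'\ne0$. If $v_\perp\ne0$, the restriction of $M(\theta)$ to $\mathrm{span}(v,w)$ has determinant $-(\mathbb E\psi')^2\|v_\perp\|^2\ne0$. If $v_\perp=0$ and $|a|<2|\rho|$, the polynomial $\rho z^2+az+\rho$ has no real root, so the coefficient of $ee^T$ is nonzero. This proves (R3) in both (b) and (c).

**Part (b).** It remains to prove (R2). Again let $\psi(z)=\phi(z+1)$. If $f_\theta-f_{\theta^*}$ is constant, evaluation at the origin shows that it is zero.

Suppose $w\ne\pm w^*$. Choose $e\perp w$ with $e^Tw^*=1$, and put $\beta=e^Tv^*$. Then $(1+\beta t)\psi(t)=f_\theta(te)$ is affine in $t$. If $\beta=0$, then $\psi$ is affine and nonnegative, hence constant. If $\beta\ne0$, the affine function vanishes at $-1/\beta$, and again $\psi$ is constant. Both are contradictions.

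Suppose $w=-w^*$. Write $v=\rho w^*+v_\perp$ and $v^*=\rho^*w^*+v_\perp^*$. Then for all $t$,
$$\psi(-t)v_\perp=\psi(t)v_\perp^*,\qquad(1+\rho t)\psi(-t)=(1+\rho^*t)\psi(t).$$
If $v_\perp^*\ne0$, then $\psi(t)$ is a positive multiple of $\psi(-t)$, and monotonicity makes $\psi$ constant. Otherwise $v_\perp=0$ and $\rho,\rho^*\in\{-1,1\}$. If $\rho=\rho^*$, then $\psi$ is even and monotone, hence constant. If $\rho=-\rho^*$, the two linear factors have opposite signs for $|t|>1$. Nonnegativity forces $\psi=0$ there, and monotonicity gives $\psi\equiv0$. Each case is a contradiction.

Therefore $w=w^*$, and then $v=v^*$.

**Part (c).** The hypotheses imply $v\ne0$. For (R1), suppose that
$$A_1(x)\phi(w^Tx+b)+(v^Tx+a)A_2(x)\phi'(w^Tx+b)$$
is constant, where $A_1,A_2$ are affine. Move along $x+tw$. The sigmoid approaches its limits exponentially fast, and its derivative decays exponentially. The limit $t\to-\infty$ shows that the constant is zero. The limit $t\to+\infty$ gives $A_1(x+tw)\to0$ for every $x$. Thus $A_1\equiv0$, and then $A_2\equiv0$.

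For (R2), suppose $f_\theta-f_{\theta^*}$ is constant. For almost every $x$, $f_\theta(tx)/t\to(v^Tx)\mathbf 1\{w^Tx>0\}$ as $t\to\infty$. Hence $w$ is a positive multiple of $w^*$, and $v=v^*$. Along $x=tw^*$, the limit $t\to-\infty$ shows that the constant is zero, and the limit $t\to+\infty$ gives $a=a^*$. Injectivity of the sigmoid now gives $(w,b)=(w^*,b^*)$. ∎

## D PROOF OF THEOREM 4.1

Let $\|\Theta-\Theta^*\|\le c_0/\sqrt K$, and put $F=f_\Theta-f_{\Theta^*}$. Then
$$\tfrac12\widehat H(\Theta)=P_n[\nabla f_\Theta\nabla f_\Theta^T]+P_n[F\,\nabla^2f_\Theta].\tag{D.1}$$

**Lower bound on the first term.** A differentiable hinge is affine, so $\mathcal T_0$ is regular by Lemma 3.1(a). Take $c_0\le4r$. For a unit vector $u$, (A.2) gives $u^T\nabla f_\Theta=m+CG$, with $m$ constant and $G\in\mathcal G$. Lemma B.1 and independence of the blocks give $\mathbb EG^2\ge c$. Since $\mathbb EG^2\le(\mathbb E|G|)^{2/3}(\mathbb EG^4)^{1/3}$, we have $\mathbb E|G|\ge c$.

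Apply Lemma A.2 to $z$ and $|z|$. Simultaneously for all unit $u$,
$$P_n(u^T\nabla f_\Theta)^2\ge C^2\big[(P_n|G|)^2-(P_nG)^2\big]\ge c_1,$$
where $c_1>0$ does not depend on $c_0$.

**A weighted covariance bound.** Suppose $A(x)\ge0$ satisfies $\|A\|_{L^p}\le p^{3/2}$ for all $p\ge1$. We claim that, for each $k$, with probability at least $1-n^{-105}$,
$$\|P_n[A\,x_kx_k^T]\|\le C.\tag{D.2}$$
Cauchy–Schwarz gives $\|\mathbb E[Ax_kx_k^T]\|\le C$. Use Markov's inequality with $p=110\log n$ and the chi-square tail bound. Except with probability $2n^{-109}$, all $n$ summands have norm at most
$$D=C(d+\log n)\log^{3/2}n.$$
Replace any summand of larger norm by zero.

For independent positive semidefinite $d\times d$ matrices $X_i$ of norm at most $D$, the matrix Chernoff inequality (Tropp, 2012, Theorem 1.1) gives
$$\mathbb P\Big(\Big\|\sum_iX_i\Big\|\ge s\Big)\le de^{-s/D}\qquad\text{for } s\ge e^2\Big\|\sum_i\mathbb EX_i\Big\|.$$
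Take $s=Cn$. The assumption $n\ge Cd\log^3d$ ensures $n/D\ge110\log n$, which proves (D.2).

**The second term.** This term of (D.1) is block diagonal. The norm of its $k$th block is at most
$$C\big\|P_n\big[|F|(1+|v_k^Tx_k|)\,x_kx_k^T\big]\big\| .$$
By (A.2), $\|F\|_{L^p}\le Cp\sum_k\|\theta_k-\theta_k^*\|\le Cc_0p$. The weight therefore has $L^p$ norm at most $Cc_0p^{3/2}$. By (D.2), every block has norm at most $Cc_0$. Choosing $c_0$ so that this is at most $c_1/2$ proves the lower bound.

**Upper bound.** By Cauchy–Schwarz, the first term of (D.1) is at most $K$ times its block diagonal part in the semidefinite order. Each diagonal block has norm at most $C$, by (D.2) with weight proportional to $1+(v_k^Tx_k)^2+(w_k^Tx_k)^2$. We used (D.2) $2K\le n$ times and Lemma A.2 twice, so the total failure probability is at most $n^{-100}$. ∎

## E PROOF OF PROPOSITION 4.3

Let $e_1,\dots,e_d$ be the standard basis.

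**Part (a).** Set $w_k=e_1$ for all $k$. On $(e_1^\perp)^K$, consider the $n$ linear equations
$$\sum_k(h_k^Tx_k^{(i)})\,\phi(e_1^Tx_k^{(i)}+1)=0 .$$
Intersect their solution space with the cube $\|h\|_\infty\le(d-1)^{-1/2}$, and take a vertex $h$. At least $K(d-1)-n$ of its coordinates attain the bound. Thus $\|h\|^2\ge K/2$, while $\|h_k\|\le1$ for every $k$.

Choose $u_k$ orthogonal to $e_1$ and $h_k$, with $\|u_k\|^2=1-\|h_k\|^2$. The two teachers with $v_k=u_k\pm h_k$ give the same labels and are at distance $2\|h\|\ge\sqrt{2K}$.

**Part (b).** Let $h=c\min\{d^{-1/2},\sigma n^{-1/2}\}$. For signs $s_{kj}$, take $w_k=e_1$ and
$$v_k=\sqrt{1-(d-2)h^2}\,e_2+h\sum_{j=3}^ds_{kj}e_j .$$
The laws of the data under two sign patterns that differ in one place have Kullback–Leibler divergence $2nh^2\,\mathbb E\phi(z+1)^2/\sigma^2\le1$, where $z\sim N(0,1)$. Under this condition, Assouad's lemma (Tsybakov, 2009, Theorem 2.12) says that every estimator of the signs gets a constant fraction wrong in expectation, for some pattern.

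Apply this to the signs of the estimated coordinates. Each mistake costs at least $h^2$, so the worst-case mean squared error is at least $cK(d-2)h^2$.

**Part (c).** Put $m_1=\mathbb E\phi'(z+1)=\mathbb E[z\phi(z+1)]\ne0$. Let $u$ be the unit direction that moves each $v_k$ by $w_k^*/\sqrt K$ and fixes each $w_k$. Then
$$u^TH(\Theta^*)u=2\,\mathbb E(u^T\nabla f_{\Theta^*})^2\ge2(\mathbb E\,u^T\nabla f_{\Theta^*})^2=2Km_1^2 .$$

For the second claim, let $A\ge1$ and $K\ge A^2$. Define $\Theta$ by $w_k=w_k^*$ and $v_k=v_k^*+Aw_k^*/(Km_1)$, so that $\|\Theta-\Theta^*\|=A/(|m_1|\sqrt K)$. The function $F=f_\Theta-f_{\Theta^*}$ has mean $A$ and variance at most $CA^2/K\le C$.

Choose a unit vector $e$ orthogonal to $v_1^*$ and $w_1^*$. Let $u$ be the direction $(-Nm_1e,\,e)$ in the coordinates $(v_1,w_1)$, and zero elsewhere. Then
$$Q:=u^T\nabla^2f_\Theta\,u=(e^Tx_1)^2\big[-2Nm_1\phi'(w_1^Tx_1+1)+(v_1^Tx_1+1)\phi''(w_1^Tx_1+1)\big].$$
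We have $\mathbb EQ\le-2Nm_1^2+C\le-1$ for a large constant $N$ independent of $A$. Consequently,
$$\tfrac12u^TH(\Theta)u=\mathbb E(u^T\nabla f_\Theta)^2+A\,\mathbb EQ+\mathrm{Cov}(F,Q)\le C-A,$$
with $C$ independent of $A$. This is negative when $A$ is a large constant. ∎
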